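# When Is Private Tensor Discriminant Analysis Dimension-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor predictors, such as brain images and gene expression arrays, are large and often confidential. We ask when they can be classified under differential privacy with a sample size that does not grow with their dimension. We work in the normal tensor envelope model with two equally likely classes, opposite means at moderate distance, bounded envelope dimensions, well-conditioned covariances and an eigengap. Let $p$ be the length of the longest mode and $\eta^2$ the ratio of $p$ to the product of the other lengths. When $\eta$ is small, a single tensor reveals its own envelope coordinates, in a frame that all subjects share. As a result, one $\varepsilon$-private bit from each of $n$ subjects yields excess risk $O\{1/(n\varepsilon^2)+\eta^2\}$. We determine the minimax excess risk for every tensor shape under local and concentrated privacy, up to constants in the high-dimensional regime and up to logarithms elsewhere. Dimension-free consistency is possible if and only if $\eta\to0$. For randomly oriented rank-one envelopes with spiked covariances and fixed $\varepsilon$, linear rules are asymptotically no better than guessing when $n=o(p)$ (local) or $n=o(\sqrt p)$ (central). For matrices this holds for every classifier, away from one resonance between the two spikes. For order at least three, with diverging modes and $\eta$ tending to a positive constant, we find the exact limiting error in the same sample size regime.

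*Key words and phrases:* Differential privacy; Dimension reduction; Envelope; Minimax rate; Tensor.

## 1. Introduction

Classification with tensor predictors is common in neuroimaging, genetics and signal processing. A study typically has few subjects, each contributing a very large array. The arrays are personal data, so it matters whether the fitted classifier can be released with differential privacy (Dwork et al. 2006).

Model-based tensor classifiers usually combine a separable covariance with a structured discriminant. The structure may be sparsity (Pan et al. 2019), low rank (Chen et al. 2024), or an envelope (Cook et al. 2010; Li & Zhang 2017). Wang et al. (2024) introduced the last option as Discriminant Analysis with Tensor Envelope (DATE). Their Theorem 4 gives a rate that depends on the dimensions only through the ratio $\eta$. This ratio is bounded for square matrices and for cubical tensors, so their analysis groups these together and separates both from vectors.

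Privacy appears to remove this advantage. The envelope has order $p$ parameters, and a private release based on few subjects cannot locate it. We show that a classifier need not receive the envelope from the training data. For tensors of order three or more, the tensor being classified can supply it. For matrices it cannot. Under privacy, the dividing line therefore lies between matrices and higher-order tensors.

We prove four results.

1. Suppose that $\eta$ is small and the envelope occupies a given isolated part of the spectrum. Then a nonlinear map, drawn without any data, recovers the envelope coordinates of one tensor with error $O(\eta)$ (Theorem 1). This needs symmetric, concentrated noise, but neither normality nor separability.
2. In the two-class DATE model of Section 2.2, we obtain the private minimax rate for every shape, up to a logarithmic factor that is absent in high dimensions (Theorem 2). Here the location of the envelope in the spectrum is unknown.
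3. In a spiked submodel, private linear rules fail completely in high dimensions. For matrices, all private rules fail, apart from a resonance between the two spikes (Theorem 3).
4. In the same submodel, for order at least three, the optimal error passes from the Bayes error to $1/2$ along an explicit curve in $\eta$ (Theorem 4).

We know of no earlier minimax theory for private tensor discriminant analysis. The closest work concerns private principal components (Cai, Xia & Zha 2024) and user-level privacy, where each subject holds many observations (Levy et al. 2021; Ghazi et al. 2021; Kent et al. 2024). The fibers of a tensor play the part of those observations. However, the object to be classified is here a whole tensor as well, and this changes the rates. Dagan et al. (2024) obtained dimension-free private mean estimation under spectral decay, whereas our covariances are well conditioned. That a private learner can gain by leaving the hypothesis class is due to Beimel et al. (2010), and the value of one public observation was shown by Bie et al. (2022). Our reduction is a truncated higher-order singular value decomposition (De Lathauwer et al. 2000), aligned in a way related to Charisopoulos et al. (2021).

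Section 2 gives the model and the privacy constraints. Section 3 describes two procedures, DATE-S and DATE-P. Section 4 states the theory, and Section 5 discusses extensions and limitations. All proofs are in the Supplementary Materials that follow the references.

## 2. Background

### 2.1 Notation

Tensors lie in $\mathbb R^{p_1\times\cdots\times p_M}$, with $M\ge1$ fixed, $p_1\le\cdots\le p_M$ and $p_M\ge3$. Put
$$p=p_M,\qquad D=\prod_m p_m,\qquad p_{-m}=D/p_m,\qquad q=p_{-M},\qquad \eta=\sqrt{p/q}.$$
Thus $\eta\ge p^{1-M/2}$, with equality for cubical tensors.

We write $\mathbf A_{(m)}$ for the mode-$m$ matricization and $[\![\mathbf A;\mathbf C_1,\dots,\mathbf C_M]\!]$ for the Tucker product. The Euclidean or Frobenius norm is $|\cdot|$. The spectral norm is $\|\mathbf A\|=\max\langle \mathbf A,v_1\otimes\cdots\otimes v_M\rangle$, the maximum being over unit vectors. The mode-$m$ Gram matrix of a single tensor is
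$$\mathbf S_m(\mathbf A)=p_{-m}^{-1}\mathbf A_{(m)}\mathbf A_{(m)}^T .$$
For a matrix $\mathbf H$, $\operatorname{pol}(\mathbf H)$ is obtained by replacing its nonzero singular values by one. The letters $c,C$ denote positive constants that may depend on $M$ and the model constants, but not on the dimensions, $n$ or $\varepsilon$.

### 2.2 Tensor Envelope

The label $Y$ is uniform on $\{-1,1\}$, and
$$\mathbf X\mid Y\sim TN(Y\boldsymbol\mu,\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_M).$$
That is, $\operatorname{vec}(\mathbf X)$ is conditionally normal with covariance $\boldsymbol\Sigma=\boldsymbol\Sigma_M\otimes\cdots\otimes\boldsymbol\Sigma_1$. The DATE parameterization is
$$\boldsymbol\mu=[\![\boldsymbol\theta;\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_M]\!],\qquad 
\boldsymbol\Sigma_m=\boldsymbol\Gamma_m\boldsymbol\Omega_m\boldsymbol\Gamma_m^T+\boldsymbol\Gamma_{0m}\boldsymbol\Omega_{0m}\boldsymbol\Gamma_{0m}^T,$$
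where $(\boldsymbol\Gamma_m,\boldsymbol\Gamma_{0m})$ is orthogonal and $\boldsymbol\Gamma_m$ has $u_m$ columns. The eigenvalues of $\boldsymbol\Omega_m$ are called material.

Let $\Delta=|\boldsymbol\Sigma^{-1/2}\operatorname{vec}(\boldsymbol\mu)|$ and $\operatorname{vec}(\mathbf B)=\boldsymbol\Sigma^{-1}\operatorname{vec}(\boldsymbol\mu)$. The Bayes rule is the sign of $L=\langle\mathbf B,\mathbf X\rangle$, and its error is $\Phi(-\Delta)$.

Fix $u\ge2$ and $\kappa\ge2$. The parameter space $\Theta$ consists of the models with all $u_m\le u$ that satisfy the following.

- (B1) The eigenvalues of each $\boldsymbol\Sigma_m$ lie in $[1/\kappa,\kappa]$.
- (B2) $1/\kappa\le\Delta\le\kappa$.
- (B3) The spectra of $\boldsymbol\Omega_m$ and $\boldsymbol\Omega_{0m}$ are at distance at least $1/\kappa$.

These correspond to (A1), (A3) and (A4) of Wang et al. (2024). The lower bound on $\Delta$ replaces their (A2). With the normalization printed there, (A2) and (A3) can hold together only for bounded $p_{-m}$.

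The *spiked submodel* has unit vectors $\gamma_m$, fixed $\beta_m>0$, $\omega_m=1+\beta_m$, and
$$\boldsymbol\Sigma_m=\mathbf I+\beta_m\gamma_m\gamma_m^T,\qquad \boldsymbol\mu=\Delta(\omega_1\cdots\omega_M)^{1/2}\,\gamma_1\otimes\cdots\otimes\gamma_M. \tag{2.1}$$

### 2.3 Privacy

A release $T$ is a randomized function of $n$ independent subjects $(\mathbf X^i,Y^i)$. It may include public, data-independent randomness, and it defines a classifier $\widehat Y_T$. Its risk is $R=\Pr\{\widehat Y_T(\mathbf X)\ne Y\}$, where the probability is over $T$ and a new subject. As usual, privacy protects the training subjects, and whoever holds a new tensor applies the released classifier to it.

Let $0<\varepsilon\le1$. We consider two constraints, each with an effective sample size $N$.

- **Local privacy** (Duchi et al. 2018), with $N=n\varepsilon^2$. Subjects send one message each, in turn. Given the earlier messages, changing a subject's data changes the density of that subject's message by a factor of at most $e^\varepsilon$.
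- **Central privacy**, with $N=n^2\varepsilon^2$. For data sets that differ in one subject, the laws of $T$ have Rényi divergence of every order $\alpha>1$ at most $\alpha\varepsilon^2/2$. This is zero-concentrated privacy, and it is implied by $\varepsilon$-differential privacy (Bun & Steinke 2016).

In both cases we put
$$r(d)=\frac1n+\frac dN,\qquad \mathcal R^*=\inf_T\sup_\Theta\,\{R-\Phi(-\Delta)\}.$$

## 3. Private Discriminant Analysis with Tensor Envelope

### 3.1 A Reduction without Training Data

Fix windows $\mathcal I_m\subset\mathbb R$, each a finite union of intervals, and an integer $k$. Draw public matrices $\mathbf G_m\in\mathbb R^{p_m\times k}$ with independent standard normal entries. For a tensor $\mathbf X$, let $\widehat{\mathbf P}_m(\mathbf X)$ project onto the eigenvectors of $\mathbf S_m(\mathbf X)$ whose eigenvalues lie in $\mathcal I_m$. Define
$$\varphi(\mathbf X)=[\![\mathbf X;\operatorname{pol}(\mathbf G_1^T\widehat{\mathbf P}_1),\dots,\operatorname{pol}(\mathbf G_M^T\widehat{\mathbf P}_M)]\!]\in\mathbb R^{k\times\cdots\times k}. \tag{3.1}$$
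Each tensor is projected onto its own estimate of the envelope. The matrices $\mathbf G_m$ make different subjects choose nearly the same basis without communicating.

### 3.2 Two Building Blocks

**Private averaging.** Suppose that $n'$ subjects hold vectors $a_i\in\mathbb R^d$ with $|a_i|\le K$. Under central privacy, add $N\{0,(2K/(n'\varepsilon))^2\mathbf I\}$ noise to their mean.

Under local privacy we use a variant of the mechanism of Duchi et al. (2018). Draw a public $g_i\sim N(0,\mathbf I_d)$. Subject $i$ sends a random sign $b_i$ with mean $\varepsilon|a_i|\operatorname{sign}\langle g_i,a_i\rangle/(4K)$. We then average the vectors $(4K/\varepsilon)\sqrt{\pi/2}\,b_ig_i$.

Given the $a_i$, the error of either method is centered. In every direction it is sub-Gaussian with variance proxy $CK^2/N'$, where $N'$ is the effective size of $n'$ subjects.

**Discriminant analysis in bounded dimension.** Suppose that $z$ has bounded dimension and $Yz\sim N(\nu,\mathbf C)$, with $\nu$ and $\mathbf C$ bounded. Suppose also that $\nu\in\operatorname{span}(\mathbf C)$ and that the nonzero eigenvalues of $\mathbf C$ are at least $\kappa^{-M}$. For a small constant $s$, the numbers
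$$\chi_{jl}=E\exp\{\mathrm i\,sY(z_j+z_l)\} \tag{3.2}$$
lie within $1/2$ of one, and $(\nu,\mathbf C)$ is a linear function of their logarithms. The Bayes direction is $b=f(\mathbf C)\nu$, where $f(x)=1/\max(x,\kappa^{-M})$.

Given estimates of the $\chi_{jl}$, we project them onto that disc and apply the same formulas. The result $\widehat b$ is a bounded Lipschitz function of the estimates.

### 3.3 Self-calibrating Estimation

Let $\tau=\kappa^{-M}/10$. A *grid interval* is a closed interval with endpoints in $\tau\mathbb Z\cap[0,\kappa^M+1]$. It is *$t$-isolated* for a symmetric matrix if it contains at most $u$ eigenvalues and its endpoints are more than $t$ away from the spectrum. Let $u'$ be $u$ times the number of grid intervals, and take $k=u'+8$.

The DATE-S procedure is as follows.

1. Each subject records, for every mode and grid interval, whether the interval is $2\tau$-isolated for $\mathbf S_m(\mathbf X^i)$.
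2. For every choice of windows that are unions of grid intervals, the subject records the exponentials in (3.2) with $z=\varphi(\mathbf X^i)$.
3. These records, whose total length is bounded, are averaged privately.
4. The window $\mathcal I_m$ is the union of the intervals whose average in Step 1 exceeds $1/2$. With these windows, the classifier is $\operatorname{sign}\langle\widehat b,\varphi(\mathbf X)\rangle$.

The local version is non-interactive and uses one bit per subject. In the central version, Laplace noise can replace the normal noise, giving $\varepsilon$-differential privacy at the same rate.

### 3.4 Power-iteration Estimation

When $N$ is much larger than $p$, the training data can locate the envelope more accurately than the test tensor can. DATE-P estimates the envelope by a filtered version of the noisy power method (Hardt & Price 2014). Each matrix product is estimated by private averaging with iterated clipping (Biswas et al. 2020). It then applies Section 3.2 to the projected data, so the resulting rule is linear. Section S2 gives the details.

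## 4. Theory

### 4.1 Accuracy of the Reduction

The first result needs less than the DATE model. Let $\mathbf X=[\![\boldsymbol\xi;\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_M]\!]+\mathbf Z$, where $\boldsymbol\xi$ has any distribution. Assume the following conditionally on $\boldsymbol\xi$, for a constant $\kappa_0$ and some $0<\tau\le1$.

- (C1) $\mathbf Z$ and $-\mathbf Z$ have the same law, and $[\![\mathbf Z;\boldsymbol\Gamma_1^T,\dots,\boldsymbol\Gamma_M^T]\!]=0$.
- (C2) $\Pr\{|F(\mathbf Z)-EF(\mathbf Z)|>t\}\le2e^{-t^2/\kappa_0}$ for every 1-Lipschitz $F$.
- (C3) $\|E\mathbf S_m(\mathbf Z)-\boldsymbol\Lambda_m\|\le\kappa_0\eta$ for a symmetric matrix $\boldsymbol\Lambda_m$. Its spectral subspace for $\mathcal I_m$ is $\operatorname{span}(\boldsymbol\Gamma_m)$, and its eigenvalues are at least $\tau$ away from the boundary of $\mathcal I_m$.

**Theorem 1.** *Assume (C1)–(C3) and $k\ge\max_m u_m+8$. Let $\mathbf Q_m=\operatorname{pol}(\mathbf G_m^T\boldsymbol\Gamma_m)$, which has orthonormal columns. There are $c,C$ depending only on $(M,k,\kappa_0)$ such that, if $\eta\le c\tau$,*
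$$\Big[E\big\{|\varphi(\mathbf X)-[\![\boldsymbol\xi;\mathbf Q_1,\dots,\mathbf Q_M]\!]|^4\,\big|\,\boldsymbol\xi\big\}\Big]^{1/4}\le C\,\frac\eta\tau\,(1+|\boldsymbol\xi|)^{M+1}.$$
*The expectation is over $\mathbf Z$ and the $\mathbf G_m$.*

The isometries $\mathbf Q_m$ do not depend on the subject. Subjects may therefore have different covariances, provided that they share the envelope and the windows. No assumption links $\boldsymbol\xi$ to the response.

Eigenvector perturbation bounds alone do not give Theorem 1. For a cubical tensor of order three, they multiply an eigenvector error of order $p^{-1/2}$ by a fiber of norm $\sqrt p$ from the same tensor, which leaves a constant. We show instead that the reconstruction error is an odd function with a small Lipschitz constant.

### 4.2 Minimax Rates

**Theorem 2.** *Let $\ell=\log(nD)$. Under either privacy constraint, there are $c,C,A$ depending only on $(M,u,\kappa)$ such that, for all shapes and all $n$,*
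$$c\min\Big[1,\ r(1)+\eta^2\min\{1,r(p)\}\Big]\ \le\ \mathcal R^*\ \le\ C\min\Big[1,\ r(1)+\eta^2\min\{1,\ell^Ar(p)\}\Big].$$
*DATE-S has excess risk at most $C\{r(1)+\eta^2\}$. In particular, if $N\le p$, then DATE-S is minimax optimal up to a constant and*
$$\mathcal R^*\asymp\min\Big(1,\ \frac1n+\frac1N+\eta^2\Big).$$

The term $r(1)$ is the cost of a private problem of bounded dimension. The term $\eta^2r(p)$ is the cost of learning the envelope from the training data. It is capped at $\eta^2$ because the test tensor acts as one more observation, to which no privacy constraint applies.

**Corollary 1.** *Fix $\varepsilon$ and a sequence of shapes with $p\to\infty$. Under either constraint, $\mathcal R^*\to0$ for every sequence $n\to\infty$ if and only if $\eta\to0$.*

Sufficiency is the bound for DATE-S. For necessity, let $n$ grow slowly enough that $N\le p$.

### 4.3 Linear Rules and Matrices

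In the spiked submodel (2.1), let $\overline R$ be the risk averaged over independent uniform directions $\gamma_m$. Constants now depend on $\Delta$ and the $\beta_m$, which the procedure may know.

**Theorem 3.** *Under (2.1) and either privacy constraint, the following hold.*

*(a) For any $M$, if $\widehat Y_T$ is always the sign of an affine function of $\mathbf X$, then*
$$\overline R\ge\frac12-C\sqrt{\frac{N+1}{p}}.$$

*(b) For $M=2$ and any classifier,*
$$\overline R\ge\frac12-\frac{C\sqrt{p(N+1)}}{|\beta_1(p_2-1)-\beta_2(p_1-1)|}.$$

Part (a) covers any private version of the linear rules in Pan et al. (2019), Wang et al. (2024) and Chen et al. (2024). Part (b) shows that square matrices with $\beta_1\ne\beta_2$ cannot be classified better than by guessing when $N=o(p)$, however large the fixed eigengaps are. The proof identifies the cause. For a matrix, a shift of the mean along $\gamma_1\gamma_2^T$ is equivalent to turning $\gamma_1$ and $\gamma_2$ through angles of order $p^{-1/2}$. The release cannot detect turns of that size.

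Table 1 summarizes Theorems 2 and 3, together with the linearity of DATE-P.

| Predictor | Any rule, central | Any rule, local | Linear rule, central | Linear rule, local |
|---|---|---|---|---|
| Vector | $p$ | $p^2$ | $p$ | $p^2$ |
| Square matrix | $\sqrt p$ | $p$ | $\sqrt p$ | $p$ |
| Cubical, $M\ge3$ | $1$ | $1$ | $\sqrt p$ | $p$ |

Table 1: Order of the sample size needed for a fixed small excess risk over $\Theta$, with $\varepsilon$ fixed and $p\to\infty$. Entries that grow with $p$ are exact up to logarithms.

### 4.4 The Critical Regime

Matrices always have $\eta\ge1$. The next result shows that this fact does not explain their complete failure.

**Theorem 4.** *Consider (2.1) with $M\ge3$ under either privacy constraint. Suppose that $p_1\to\infty$, $\eta\to\eta_0\in(0,\infty)$, $N\to\infty$ and $N=o(p)$. Then*
$$\inf_T\overline R\ \longrightarrow\ \Phi\Big\{-\Delta\,\big(1-\eta_0^2/\beta_M^2\big)_+^{1/2}\Big\}.$$

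For example, arrays of size $\sqrt p\times\sqrt p\times p$ and $p\times p$ both have $p^2$ entries and $\eta=1$. Let $N\to\infty$ with $N=o(p)$. If $\beta_M$ is large, the first array can be classified with nearly the Bayes error. If its two spikes differ, the second cannot be classified better than by guessing.

## 5. Conclusion and Extensions

An envelope ties the discriminant direction to the covariance, and a single higher-order tensor with small $\eta$ reveals its own mode covariances. Together these facts reduce private learning to a problem of bounded dimension. Theorem 2 shows that the condition $\eta\to0$ is necessary, and Theorem 3 shows that the classifier must be nonlinear.

The lower bound in Theorem 2 also holds for central $(\varepsilon,\delta)$-differential privacy with $\delta\le n^{-3}$ and $N=n^2\varepsilon^2$; see Section S5. Since DATE-S can be made $\varepsilon$-private, Corollary 1 and the rate for $N\le p$ hold in that setting too.

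Several limitations remain. The classification results assume that the overall mean is known and has been removed. The bounds in Theorem 2 may differ by logarithms when $N>p$. Theorem 3(b) is uninformative near the resonance $\beta_1(p_2-1)=\beta_2(p_1-1)$. Finally, we have not optimized the constants, and those from the search over windows are large.

# Supplementary Materials

## S1. Proof of Theorem 1

Condition on $\boldsymbol\xi$ and put $\zeta=\eta/\tau$.

**Step 1: a good set.** By (C1) and (C2), unit linear forms in $\mathbf Z$ are centered and sub-Gaussian. A product of nets of the unit spheres then gives $E\|\mathbf Z\|^8\le Cp^4$, and $\|\mathbf Z\|\le C\sqrt p$ with probability at least $1-Ce^{-p}$.

For a unit vector $v$, the function $F=|\mathbf Z_{(m)}^Tv|$ is 1-Lipschitz and $EF^2\le Cp_{-m}$. Hence $|F-(EF^2)^{1/2}|\le C\sqrt p$ with probability at least $1-2e^{-4p}$. Taking a union bound over a $1/4$-net, we obtain, with probability at least $1-Ce^{-p}$,
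$$\|\mathbf Z\|\le C\sqrt p,\qquad \|\mathbf S_m(\mathbf Z)-E\mathbf S_m(\mathbf Z)\|\le C\{(p/p_{-m})^{1/2}+p/p_{-m}\}\quad\text{for all }m. \tag{S.1}$$
The last bound is at most $C\eta$. Also $\|\boldsymbol\Lambda_m\|\le C$.

The error in the theorem is always at most $C(|\boldsymbol\xi|+\|\mathbf Z\|)$. If $|\boldsymbol\xi|>\sqrt p$, this proves the claim, because $\eta|\boldsymbol\xi|^M\ge1$. So assume $|\boldsymbol\xi|\le\sqrt p$. The event on which (S.1) fails then contributes at most $C\sqrt p\,e^{-p/8}\le C\eta$ to the $L^4$ norm.

On (S.1) we have $\|\mathbf S_m(\mathbf X)-\mathbf S_m(\mathbf Z)\|\le C\eta$. Thus $\mathbf X$ lies in the symmetric set
$$\mathcal G=\{\mathbf A:\ \|\mathbf A\|\le C_1\sqrt p,\ \ \|\mathbf S_m(\mathbf A)-\boldsymbol\Lambda_m\|\le C_1\eta\ \text{ for all }m\}.$$

**Step 2: an odd Lipschitz function.** Let $\mathbf A,\mathbf A'\in\mathcal G$. If $c$ is small, Weyl's inequality shows that $\widehat{\mathbf P}_m(\mathbf A)$ has rank $u_m$, and that the spectrum of $\mathbf S_m(\mathbf A)$ stays $\tau/2$ away from the boundary of $\mathcal I_m$. The Davis–Kahan theorem and the bound $\|\mathbf A_{(m)}\|\le C\sqrt{p_{-m}}$ give
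$$|\widehat{\mathbf P}_m(\mathbf A)-\boldsymbol\Gamma_m\boldsymbol\Gamma_m^T|\le C\zeta,\qquad 
|\widehat{\mathbf P}_m(\mathbf A)-\widehat{\mathbf P}_m(\mathbf A')|\le\frac{C|\mathbf A-\mathbf A'|}{\tau\sqrt q}.$$

Choose a column $\gamma_m$ of each $\boldsymbol\Gamma_m$. Put $\mathbf V(\mathbf A)=\bigotimes_m\widehat{\mathbf P}_m(\mathbf A)\gamma_m$ and $F(\mathbf A)=\langle\mathbf A,\mathbf V(\mathbf A)-\bigotimes_m\gamma_m\rangle$. Then $F$ is odd, and
$$F(\mathbf A)-F(\mathbf A')=\Big\langle\mathbf A-\mathbf A',\mathbf V(\mathbf A)-\bigotimes_m\gamma_m\Big\rangle+\langle\mathbf A',\mathbf V(\mathbf A)-\mathbf V(\mathbf A')\rangle .$$
The first term is at most $C\zeta|\mathbf A-\mathbf A'|$ in absolute value. In the second, $\mathbf V(\mathbf A)-\mathbf V(\mathbf A')$ telescopes into $M$ rank-one tensors. That term is therefore at most $C\|\mathbf A'\|\,|\mathbf A-\mathbf A'|/(\tau\sqrt q)\le C\zeta|\mathbf A-\mathbf A'|$.

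Extend $F$ from $\mathcal G$ to a $C\zeta$-Lipschitz function on the whole space, and let $\widetilde F$ be the odd part of the extension. It equals $F$ on $\mathcal G$. By (C1), $E\widetilde F(\mathbf Z)=0$, so (C2) bounds the $L^4$ norm of $\widetilde F(\mathbf Z)$ by $C\zeta$. Moreover, $|\widetilde F(\mathbf X)-\widetilde F(\mathbf Z)|\le C\zeta|\boldsymbol\xi|$.

Put $\widehat{\boldsymbol\Gamma}_m=\widehat{\mathbf P}_m(\mathbf X)\boldsymbol\Gamma_m$. As the columns vary, the values $F(\mathbf X)$ are the entries of $[\![\mathbf X;\widehat{\boldsymbol\Gamma}_1^T,\dots,\widehat{\boldsymbol\Gamma}_M^T]\!]-\boldsymbol\xi$. On the event (S.1), this tensor therefore has $L^4$ norm at most $C\zeta(1+|\boldsymbol\xi|)$.

**Step 3: alignment.** Let $\mathbf U_m=\widehat{\boldsymbol\Gamma}_m(\widehat{\boldsymbol\Gamma}_m^T\widehat{\boldsymbol\Gamma}_m)^{-1/2}$. The normalizing factor is $\mathbf I+O(\zeta)$. So $|\mathbf U_m-\boldsymbol\Gamma_m|\le C\zeta$, and $\boldsymbol\xi'=[\![\mathbf X;\mathbf U_1^T,\dots,\mathbf U_M^T]\!]$ approximates $\boldsymbol\xi$ with the bound of Step 2. Since $\widehat{\mathbf P}_m=\mathbf U_m\mathbf U_m^T$,
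$$\varphi(\mathbf X)=[\![\boldsymbol\xi';\operatorname{pol}(\mathbf G_1^T\mathbf U_1),\dots,\operatorname{pol}(\mathbf G_M^T\mathbf U_M)]\!].$$

For matrices of full column rank, $|\operatorname{pol}(\mathbf H)-\operatorname{pol}(\mathbf H')|\le2|\mathbf H-\mathbf H'|/\sigma_{\min}(\mathbf H)$ (Li & Sun 2002). Take $\mathbf H=\mathbf G_m^T\boldsymbol\Gamma_m$ and $\mathbf H'=\mathbf G_m^T\mathbf U_m$. As $\mathbf G_m$ is independent of $\mathbf X$, the numerator has $L^8$ norm at most $C\zeta$.

Also, $\sigma_{\min}^{-2}(\mathbf H)\le\operatorname{tr}(\mathbf H^T\mathbf H)^{-1}$. This trace is a sum of $u_m$ inverse chi-squared variables with $k-u_m+1\ge9$ degrees of freedom, so its fourth moment is finite. Hölder's inequality bounds the $L^4$ norm of $\operatorname{pol}(\mathbf H')-\mathbf Q_m$ by $C\zeta$. This completes the proof. $\square$

## S2. Upper Bounds in Theorem 2

**Lemma S1.** *If $E(|\widehat L-L|^4\mid L)\le\sigma^4(1+|L|)^{a}$ for a constant $a$, then $\operatorname{sign}(\widehat L)$ has excess risk at most $C\sigma^2$.*

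*Proof.* Since $E(Y\mid\mathbf X)=\tanh L$, the excess risk is at most $E\{|L|\,1(|L|\le|\widehat L-L|)\}$. We have $L\mid Y\sim N(Y\Delta^2,\Delta^2)$, so the density of $L$ times $(1+|l|)^a$ is bounded. Markov's inequality gives the bound $C\int|l|\min(1,\sigma^4/l^4)\,dl\le C\sigma^2$. $\square$

Let $\overline{\boldsymbol\Sigma}_m=\boldsymbol\Sigma_m\prod_{j\ne m}\{\operatorname{tr}(\boldsymbol\Sigma_j)/p_j\}$. Its spectrum lies in $[10\tau,\kappa^M]$, and its material eigenvalues are at least $10\tau$ from the others.

### S2.1 DATE-S

We may assume that $\eta$ is below a small constant, since the bound is otherwise trivial. This forces $p$ to be large. By (S.1), $\|\mathbf S_m(\mathbf X)-\overline{\boldsymbol\Sigma}_m\|\le\tau$ with probability at least $3/4$.

An interval that is $3\tau$-isolated for $\overline{\boldsymbol\Sigma}_m$ therefore has expected vote at least $3/4$. An interval that is not $\tau$-isolated has expected vote at most $1/4$. The total error of the private average has fourth moment at most $Cr(1)^2$. Outside an event of probability $Cr(1)^2$, all intervals of the first kind are selected and none of the second.

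Group the material eigenvalues into maximal runs with consecutive gaps below $10\tau$. Extending a run at each end to a grid point at distance in $[4\tau,5\tau)$ gives a $3\tau$-isolated interval. So the selected windows are *valid*, meaning that they are unions of $\tau$-isolated intervals and cover the material eigenvalues. The number of valid choices is bounded and excess risks are nonnegative. It thus suffices to bound the excess risk for each fixed valid choice.

For such a choice, the spectral subspace of $\overline{\boldsymbol\Sigma}_m$ for $\mathcal I_m$ reduces $\boldsymbol\Sigma_m$, contains $\operatorname{span}(\boldsymbol\Gamma_m)$, and has dimension at most $u'$. Let $\boldsymbol\xi$ be the coordinates of $\mathbf X$ in the product of these subspaces. The remainder $\mathbf Z$ is centered normal and independent of $(\boldsymbol\xi,Y)$. Conditions (C1)–(C3) hold with $\boldsymbol\Lambda_m=\overline{\boldsymbol\Sigma}_m$, because removing $\boldsymbol\xi$ changes the expected Gram matrix by $O(1/q)$.

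Given the $\mathbf G_m$, the vector $z=[\![\boldsymbol\xi;\mathbf Q_1,\dots,\mathbf Q_M]\!]$ satisfies the conditions of Section 3.2, and $L=\langle b,z\rangle$. Using $\varphi(\mathbf X)$ in place of $z$ changes (3.2) by at most $CE\{|\varphi(\mathbf X)-z|\mid \mathbf G_1,\dots,\mathbf G_M\}$. Theorem 1 and Jensen's inequality give $E|\widehat b-b|^4\le C\{r(1)+\eta^2\}^2$.

For the new subject,
$$\widehat L-L=\langle\widehat b,\varphi(\mathbf X)-z\rangle+\langle\widehat b-b,z\rangle,\qquad|\widehat b|\le C .$$
By Theorem 1, the fourth moment of this difference given $\boldsymbol\xi$ is at most $C\{r(1)+\eta^2\}^2(1+|\boldsymbol\xi|)^{4M+4}$. Given $(L,Y)$, $\boldsymbol\xi$ is normal with mean $O(1+|L|)$ and bounded covariance. Lemma S1 now bounds the excess risk by $C\{r(1)+\eta^2\}$.

### S2.2 DATE-P

It remains to treat the case $\ell^A\max(1,\eta^2)\,r(p)\le c$. In all other cases the upper bound is trivial or follows from DATE-S.

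Write $\ell_*$ for a factor $C\ell^{C}$ that may change from line to line and does not depend on $A$. Split the subjects into at most $\ell_*$ equal batches, and use a new batch for each private average. Each subject is used once, so the release is private. The bounds in Steps 1–3 hold simultaneously with probability at least $1-C/n$, by a union bound. Put $\zeta=\ell_*\eta\sqrt{r(p)}$. Taking $A$ large and $c$ small makes $\ell_*\sqrt{r(p)}$ and $\ell_*\zeta$ as small as we need.

**Step 1: centering.** Let $q_0$ be a large constant. If $q>q_0$, set $\widehat{\boldsymbol\mu}=0$. Otherwise let $\widehat{\boldsymbol\mu}$ be the private average of the $Y^i\mathbf X^i$, clipped at radius $\ell_*\sqrt D$. In that case
$$|\widehat{\boldsymbol\mu}-\boldsymbol\mu|^2\le\ell_*(D/n+D^2/N)\le\zeta^2 .$$

Replace each later tensor by $\mathbf X^i-Y^i\widehat{\boldsymbol\mu}$ in Steps 2 and 3. Its Gram matrix $\mathbf S^i$ has mean
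$$\boldsymbol\Lambda=\overline{\boldsymbol\Sigma}_m+\mathbf S_m(\boldsymbol\mu-\widehat{\boldsymbol\mu}).$$
If $q>q_0$, the last term acts inside the envelope and has norm at most $\tau$. If $q\le q_0$, it has norm at most $\zeta^2$. In both cases $\boldsymbol\Lambda$ has a spectral projection $\mathbf P$ of rank $u_m$, with eigengap at least $8\tau$, such that $|\mathbf P-\boldsymbol\Gamma_m\boldsymbol\Gamma_m^T|\le C\zeta$.

**Step 2: private matrix products.** Let $\mathbf V$ be a public matrix with $k'=\lceil C\ell\rceil$ columns and $|\mathbf V|=1$. For unit vectors $v,w$, the variable $w^T\mathbf S^iv$ is a quadratic polynomial in the normal tensor $Y^i\mathbf X^i$, with variance at most $C/q$. Normal hypercontractivity bounds its deviation by $\ell_*/\sqrt q$, and that of its batch average by $\ell_*/\sqrt{nq}$. In particular, $|\mathbf S^i\mathbf V-\boldsymbol\Lambda\mathbf V|\le s:=\ell_*\eta$.

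Start from the estimate zero of $\boldsymbol\Lambda\mathbf V$, which has error at most $K_0=C$. Given an estimate with error at most $K_j$, clip the $\mathbf S^i\mathbf V$ to the ball of radius $K_j+s$ around it and average privately. No point is actually clipped. The new error is at most
$$\ell_*(K_j+s)\sqrt{r(p)}\le(K_j+s)/4=:K_{j+1}.$$
After $O(\ell)$ rounds, $K_j\le s$. One more round has error at most $\ell_*\{(nq)^{-1/2}+\eta N^{-1/2}\}$ in each fixed direction. By scaling, for any $\mathbf V$ we obtain $\boldsymbol\Lambda\mathbf V+\mathbf F$ with
$$|\mathbf F|\le\zeta|\mathbf V|,\qquad|\mathbf P\mathbf F|\le\zeta|\mathbf V|/\sqrt p. \tag{S.2}$$

**Step 3: filtering.** Let $J=\lceil C\ell\rceil$ and $\delta_0=1/(24\sqrt uJ)$. For each union $\mathcal I$ of grid cells, choose a polynomial $f$ that is within $\delta_0$ of one on $\mathcal I$, and within $\delta_0$ of zero at the points of $[0,\kappa^M+1]$ at distance at least $\tau$ from $\mathcal I$.

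To construct $f$, take a fixed polynomial with values in $[0,1]$ that is at least $0.9$ on the first set and at most $0.1$ on the second. Compose it with $x\mapsto\Pr\{\operatorname{Bin}(d,x)\ge d/2\}$, where $d=O(\log J)$. The degree is $O(\log J)$ and the coefficients are at most $\ell_*$.

Apply Step 2 to successive powers of $\boldsymbol\Lambda$. Since $\mathbf P$ commutes with $\boldsymbol\Lambda$, this evaluates $f(\boldsymbol\Lambda)\mathbf V$ with an error satisfying (S.2), after $\ell_*$ is enlarged.

Let $\mathbf V_0$ have independent $N(0,1/k')$ entries. Then $|\mathbf V_0|\le2\sqrt p$, and the $u_m$ nonzero singular values of $\mathbf P\mathbf V_0$ lie in $[1/2,3/2]$. For every $\mathcal I$, iterate $\mathbf V_t=f(\boldsymbol\Lambda)\mathbf V_{t-1}+\mathbf F_t$ for $J$ steps.

Consider the $\mathcal I$ formed by the cells that meet the eigenvalues belonging to $\mathbf P$. Put $x_t=|\mathbf P(\mathbf V_t-\mathbf V_0)|$ and $y_t=|(\mathbf I-\mathbf P)\mathbf V_t|$. By induction using (S.2), $x_t\le1/4$ for $t\le J$, and
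$$y_t\le y_{t-1}/2+3\sqrt u\,\zeta,\qquad x_t\le x_{t-1}+3\sqrt u\,\delta_0+C\zeta .$$
Thus $y_J\le C\zeta$, while $\mathbf P\mathbf V_J$ has rank $u_m$ and nonzero singular values at least $1/4$. Every unit vector of $\operatorname{span}(\boldsymbol\Gamma_m)$ is therefore within $C\zeta$ of the span of the leading $u$ left singular vectors of $\mathbf V_J$.

**Step 4: classification.** For each mode, add these spans over all $\mathcal I$. The sum has bounded dimension. Let $z$ be the coordinates of $\mathbf X$ in the product of the resulting subspaces. Given the earlier releases, $Yz$ is normal, and we apply Section 3.2 on a new batch.

The Bayes direction based on $z$ is the projection of $\mathbf B$ onto the product subspace in the $\boldsymbol\Sigma$ inner product. Since $\mathbf B$ lies in the tensor envelope, this projection is within $C\zeta$ of $\mathbf B$. The released linear rule thus has $E|\widehat{\mathbf B}-\mathbf B|^4\le C\{r(1)+\zeta^2\}^2$. Lemma S1 gives excess risk at most $C\{r(1)+\ell^A\eta^2r(p)\}$. $\square$

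## S3. Lower Bounds

Consider a smooth submodel with parameter $\vartheta\in\mathbb R^d$. Let $s_i$ be the score of subject $i$, and let $s_T=E(\sum_is_i\mid T)$ be the score of the release. Bounds of the following type are due to Barnes et al. (2020) and Cai, Chakraborty & Vuursteen (2024). We include a proof.

**Lemma S2.** *If $Es_is_i^T\preceq\lambda\mathbf I$, then $E|s_T|^2\le C\lambda\min(nd,N)$. For every prior, the mutual information satisfies $I(\vartheta;T)\le CN$.*

*Proof.* Write $\mathcal J=E|s_T|^2$. Jensen's inequality gives $\mathcal J\le nd\lambda$.

Under central privacy, let $T'$ be the release after subject $i$ is replaced by an independent copy. Then $\langle s_i,s_{T'}\rangle$ has mean zero and second moment at most $\lambda\mathcal J$. The chi-squared divergence between the laws of $(s_i,T)$ and $(s_i,T')$ is at most $e^{\varepsilon^2}-1$. By the Cauchy–Schwarz inequality,
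$$\mathcal J=\sum_iE\langle s_i,s_T\rangle\le Cn\varepsilon\sqrt{\lambda\mathcal J}.$$

Under local privacy, let $\mathcal F_i$ be generated by the public randomness and the first $i$ messages. The score of the transcript is $\sum_iE(s_i\mid\mathcal F_i)$, a sum of martingale differences. The conditional density of subject $i$ given $\mathcal F_i$ is within a factor $e^{\varepsilon}$ of its marginal density. Each term therefore has norm at most $(e^\varepsilon-1)\sqrt\lambda$, and $\mathcal J\le Cn\varepsilon^2\lambda$.

Finally, the Kullback–Leibler divergence between the laws of $T$ for any two data sets is at most $CN$. In the central case this is group privacy (Bun & Steinke 2016), which gives $n^2\varepsilon^2/2$. In the local case the chain rule gives $n\varepsilon(e^\varepsilon-1)$. Convexity yields the bound on $I(\vartheta;T)$. $\square$

We repeatedly use the following representation of (2.1). Reveal $\gamma_1,\dots,\gamma_{M-1}$, and whiten and rotate those modes. Drop the subscript $M$. The test tensor becomes an independent pair $(x,\mathbf W)$, where
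$$x\mid Y\sim N(Y\Delta\sqrt\omega\,\gamma,\ \mathbf I+\beta\gamma\gamma^T) \tag{S.3}$$
and $\mathbf W$ has $q-1$ independent $N(0,\mathbf I+\beta\gamma\gamma^T)$ columns.

### S3.1 Lower bound in Theorem 2

Take $\beta_m=\Delta=1$, $d=p-1$ and $\gamma=(\sqrt{1-|\vartheta|^2},\vartheta)$, where $\vartheta$ lies in the cube with half-width $1/(2\sqrt d)$. These models belong to $\Theta$. Given $(T,\mathbf W)$, the classifier is a function of $x$. Let $e(\vartheta)$ be its excess risk under (S.3).

Where $|\gamma^Tx|\le1$, the two class densities differ by at least $c|\gamma^Tx|\phi(x)$, with $\phi$ the standard normal density. Where $\gamma^Tx$ and $\gamma'^Tx$ have opposite signs, the classifier disagrees with one of the two Bayes rules. Integrate $\min(|\gamma^Tx|,|\gamma'^Tx|)\phi(x)$ over the part of this wedge whose projection on $\operatorname{span}(\gamma,\gamma')$ has norm at most one. This gives
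$$e(\vartheta)+e(\vartheta')\ge c|\vartheta-\vartheta'|^2 .$$
A minimizer $\widehat\vartheta(T,\mathbf W)$ of $e$ therefore satisfies $e(\vartheta)\ge c|\widehat\vartheta-\vartheta|^2$.

Put the product cosine-squared prior on the cube. Its Fisher information has trace at most $Cd^2$. The information in $\mathbf W$ has trace at most $Cdq$, and Lemma S2 applies with $\lambda=Cq$. The van Trees inequality (Gill & Levit 1995) bounds the Bayes squared error below by $d^2$ divided by the sum of the three traces. Thus
$$E|\widehat\vartheta-\vartheta|^2\ge\frac{c\,p^2}{pq/r(p)+pq+p^2}\ge c\min\{\eta^2r(p),\eta^2,1\}. \tag{S.4}$$

For the term $r(1)$, take the known matrix $\boldsymbol\Sigma_M=\operatorname{diag}(2,1/2,1,\dots,1)$. Let the whitened mean be $\gamma=(\sqrt{1-\vartheta^2},\vartheta,0,\dots,0)$ with $|\vartheta|\le1/2$. Now $d=1$, $\lambda=C$, and $\mathbf W$ carries no information. The same argument gives the lower bound $c/\{\min(n,N)+1\}\ge c\min\{r(1),1\}$. The larger of the two bounds proves the claim. $\square$

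### S3.2 Proof of Theorem 3(a)

Since $\boldsymbol\Sigma\succeq\mathbf I$, an affine rule with coefficient $\widehat{\mathbf B}\neq0$ has error at least $1/2-|\langle\widehat{\mathbf B},\boldsymbol\mu\rangle|/|\widehat{\mathbf B}|$. Given $\gamma_1,\dots,\gamma_{M-1}$, this is at least $1/2-C|w^T\gamma_M|$ for a unit vector $w=w(T)$.

For fixed $w$ and uniform $\gamma_M$, $E\exp\{p(w^T\gamma_M)^2/4\}\le\sqrt2$. The Donsker–Varadhan inequality and Lemma S2 give $E\{w(T)^T\gamma_M\}^2\le C(N+1)/p$. $\square$

### S3.3 Proof of Theorem 3(b)

Write $\gamma=(\gamma_1,\gamma_2)$, $a_m=\beta_m/\omega_m$ and $t_0=\Delta\sqrt{\omega_1\omega_2}$. Keep the training distribution fixed, and give the test matrix the mean $t\gamma_1\gamma_2^T$, where $|t|\le t_0$. Let $f_t(\mathbf X\mid\gamma)$ be its density, and put
$$\xi=\gamma_1^T\mathbf X\gamma_2,\qquad g_1=\mathbf X\gamma_2-\xi\gamma_1,\qquad g_2=\mathbf X^T\gamma_1-\xi\gamma_2 .$$
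Given $\gamma$, these are independent, with
$$\xi\sim N(t,\omega_1\omega_2),\qquad g_1\sim N\{0,\omega_2(\mathbf I-\gamma_1\gamma_1^T)\},\qquad g_2\sim N\{0,\omega_1(\mathbf I-\gamma_2\gamma_2^T)\}.$$
Up to terms free of $\gamma$,
$$\log f_t=\tfrac12a_1|\mathbf X^T\gamma_1|^2+\tfrac12a_2|\mathbf X\gamma_2|^2-\tfrac12a_1a_2\xi^2+\frac{t\xi}{\omega_1\omega_2}.$$

For fixed $\mathbf X$, consider the tangent vector field $V=(a_2g_1,-a_1g_2)$ on the product of the two spheres. Its divergence is $-\xi\{a_2(p_1-1)-a_1(p_2-1)\}$. The derivatives along $V$ of the first two terms of $\log f_t$ are
$$a_1a_2(g_1^T\mathbf Xg_2+\xi|g_1|^2)\qquad\text{and}\qquad-a_1a_2(g_1^T\mathbf Xg_2+\xi|g_2|^2).$$
The terms $g_1^T\mathbf Xg_2$ cancel. This is where $M=2$ is used. The derivative of $\xi$ along $V$ is $a_2|g_1|^2-a_1|g_2|^2$. Therefore
$$\begin{aligned}\frac{\operatorname{div}(f_tV)}{f_t}={}&a_1a_2\xi(|g_1|^2-|g_2|^2)+\Big(\frac t{\omega_1\omega_2}-a_1a_2\xi\Big)(a_2|g_1|^2-a_1|g_2|^2)\\&-\xi\{a_2(p_1-1)-a_1(p_2-1)\}.\end{aligned}$$

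Replace $|g_1|^2$ and $|g_2|^2$ by their means $\omega_2(p_1-1)$ and $\omega_1(p_2-1)$. This leaves a remainder $\mathcal E$ with $E|\mathcal E|\le C\sqrt p$. Put $d_\beta=\beta_1(p_2-1)-\beta_2(p_1-1)$. Using $1-a_m=1/\omega_m$, we find
$$\frac{\operatorname{div}(f_tV)}{f_t}=d_\beta\,\frac{\xi-t}{\omega_1\omega_2}+\mathcal E=d_\beta\,\partial_t\log f_t+\mathcal E. \tag{S.5}$$

Let $h(\gamma,\mathbf X)=E_\gamma\widehat Y_T(\mathbf X)$, where the expectation is over the release only. Then $|h|\le1$ and $\nabla_\gamma h=E_\gamma\{\widehat Y_T(\mathbf X)s_T\}$. Put $H(t)=\iint hf_t\,d\mathbf X\,d\gamma$, with $d\gamma$ the uniform law. Multiply (S.5) by $hf_t$ and integrate by parts on the spheres. This gives
$$|d_\beta H'(t)|\le E|\langle V,s_T\rangle|+C\sqrt p .$$

Given $\gamma$, the vector $V$ is centered normal with bounded covariance, and it is independent of $T$. The information about $\gamma$ in one subject is at most $Cp$ in each unit tangent direction. Lemma S2 yields
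$$E|\langle V,s_T\rangle|\le C(E|s_T|^2)^{1/2}\le C\sqrt{pN}.$$
Finally, $\overline R=1/2-\{H(t_0)-H(-t_0)\}/4$. Integrating the bound on $H'$ proves the claim. $\square$

## S4. Proof of Theorem 4

Write $\beta=\beta_M$, $\omega=\omega_M$ and $\gamma=\gamma_M$. We use the following result (Baik & Silverstein 2006; Paul 2007; Benaych-Georges & Nadakuditi 2011). Take $q'$ independent $N(0,\mathbf I+\beta\gamma\gamma^T)$ vectors, with $p/q'\to y\in(0,\beta^2)$. The two largest sample eigenvalues converge in probability to $\omega(1+y/\beta)$ and to the smaller number $(1+\sqrt y)^2$. The leading eigenvector $v$ satisfies
$$(v^T\gamma)^2\to\rho^2:=\frac{1-y/\beta^2}{1+y/\beta}.$$
Direct calculation gives $\omega\rho^2/(1+\beta\rho^2)=1-y/\beta^2$. Hence an observation from $N(Y\Delta\sqrt\omega\rho,\,1+\beta\rho^2)$ has Bayes error
$$e_y=\Phi(-\Delta\sqrt{1-y/\beta^2}).$$

### S4.1 Lower bound

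Use the representation (S.3), and suppose first that $y=\eta_0^2<\beta^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf W\mathbf W^T$, with eigenvectors $v=v_1,v_2,\dots$. Put $\gamma_\perp=\gamma-(v^T\gamma)v$. Given $\mathbf W$, the density of $\gamma_\perp$ on the unit ball is proportional to
$$(1-|\gamma_\perp|^2)^{-1/2}\exp\Big\{-\frac{\beta}{2\omega}\sum_{j\ge2}(\lambda_1-\lambda_j)(v_j^T\gamma_\perp)^2\Big\}.$$

With probability tending to one, $\lambda_1-\lambda_2\ge cp$ and $\gamma_\perp$ lies in the ball $\mathcal B=\{|\gamma_\perp|^2\le1-\rho^2/2\}$. On $\mathcal B$, the first factor is bounded above and below. The second factor, restricted to $\mathcal B$, defines a symmetric and $cp$-strongly log-concave law. Such a law has sub-Gaussian linear forms with variance proxy $C/p$. So, on the eigengap event, for every unit vector $w$ and $t>0$,
$$\Pr(\gamma_\perp\in\mathcal B,\ |w^T\gamma_\perp|>t\mid\mathbf W)\le Ce^{-cpt^2}. \tag{S.6}$$

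Reveal also $s=\operatorname{sign}(v^T\gamma)$, and let $\mathcal F=(\mathbf W,T,s)$. Since $T$ and $\mathbf W$ are independent given $\gamma$, Lemma S2 gives $I(\gamma;T,s\mid\mathbf W)\le CN+\log2=o(p)$.

For any two laws and any event, $P(\mathcal A)\le\{\operatorname{KL}(P\|Q)+\log2\}/\log\{1/Q(\mathcal A)\}$. Apply this with $Q$ the law that makes $\gamma$ and $(T,s)$ independent given $\mathbf W$. By (S.6), $w^T\gamma_\perp\to0$ in probability for every $\mathcal F$-measurable unit vector $w$.

Take $w$ to be the leading eigenvector of $E(\gamma_\perp\gamma_\perp^T\mid\mathcal F)$, and let $\gamma_\perp'$ be a conditionally independent copy of $\gamma_\perp$. Then
$$E(\gamma_\perp^T\gamma_\perp')^2\le E\|E(\gamma_\perp\gamma_\perp^T\mid\mathcal F)\|\to0. \tag{S.7}$$

Write $x=z+b\gamma$, where $z$ is standard normal and $b\mid Y\sim N(Y\Delta\sqrt\omega,\beta)$. Fix $b$ and condition on $\mathcal F$. Replacing $\gamma$ by $s\rho v+\gamma_\perp$ changes the law of $x$ by $o_P(1)$ in total variation. The chi-squared divergence of the new law from that of $z+bs\rho v$ is
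$$E\{\exp(b^2\gamma_\perp^T\gamma_\perp')\mid\mathcal F\}-1,$$
which is $o_P(1)$ by (S.7).

By dominated convergence in $b$, we may replace $x$ by $z+bs\rho v$ at a cost of $o(1)$ in the risk. In that experiment $sv^Tx$ is sufficient for $Y$, and the Bayes error is $e_y$.

If $\eta_0\ge\beta$, append independent columns to $\mathbf W$ so that its aspect ratio tends to some $y<\beta^2$. This can only lower the optimal risk. Letting $y\uparrow\beta^2$ gives the lower bound $1/2$.

### S4.2 Upper bound

Only $y=\eta_0^2<\beta^2$ needs proof.

**Step 1: a statistic of one tensor.** For $m<M$, let $\widehat\gamma_m$ be the leading eigenvector of $\mathbf S_m(\mathbf X)$. Project $\mathbf X$ off $\widehat\gamma_m$ in each mode $m<M$. Let $\widehat{\mathbf S}$ be the mode-$M$ Gram matrix of the result, and let $\widehat v$ be its leading eigenvector. Define $\mathbf S^\circ$ and $v$ in the same way from the true $\gamma_m$. For the analysis, orient all eigenvectors toward their targets. Put
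$$\widehat F=\langle\mathbf X,\widehat\gamma_1\otimes\cdots\otimes\widehat\gamma_{M-1}\otimes\widehat v\rangle,\qquad F=\langle\mathbf X,\gamma_1\otimes\cdots\otimes\gamma_{M-1}\otimes v\rangle .$$
The matrix $\mathbf S^\circ$ is built from $\prod_{m<M}(p_m-1)\sim q$ independent normal columns, which are independent of $(x,Y)$. So the error of $\operatorname{sign}(F)$ tends to $e_y$.

**Step 2: $\widehat F-F\to0$ in probability.** The law of $\mathbf X$ is contiguous to the law with mean zero, because $\Delta$ is fixed. We may therefore set the mean to zero.

Since $M\ge3$ and $p_1\to\infty$, we have $p/p_{-m}=p_m/q\to0$ for $m<M$. By the argument for (S.1), outside an event of probability $Ce^{-p}$,
$$\|\mathbf X\|\le C\sqrt p,\qquad\|\mathbf S_M\|\le C,\qquad\|\mathbf S_m-\boldsymbol\Sigma_m\|=o(1)\quad(m<M). \tag{S.8}$$

For each mode, choose a smooth, compactly supported $f_m$ that equals one near the limit of the leading eigenvalue and vanishes near the rest of the limiting spectrum. The map $\mathbf S\mapsto f_m(\mathbf S)$ has first and second derivatives bounded in operator norm, uniformly in the dimension. This follows from Fourier inversion and Duhamel's formula.

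Put $\boldsymbol\Pi_m=f_m(\mathbf S_m)$ for $m<M$. On (S.8) it equals $\widehat\gamma_m\widehat\gamma_m^T$, and we use it to define $\widehat{\mathbf S}$ everywhere. Consider the smooth odd function
$$H(\mathbf X)=\Big\langle\mathbf X,\ \bigotimes_{m<M}\boldsymbol\Pi_m\gamma_m\otimes f_M(\widehat{\mathbf S})\gamma-\bigotimes_{m<M}\gamma_m\otimes f_M(\mathbf S^\circ)\gamma\Big\rangle .$$
Let $\partial$ denote differentiation in a unit direction. On (S.8), $\|\boldsymbol\Pi_m-\gamma_m\gamma_m^T\|=o(1)$ and $\|\partial\boldsymbol\Pi_m\|\le Cp_{-m}^{-1/2}=o(p^{-1/2})$. It follows that
$$\|\widehat{\mathbf S}-\mathbf S^\circ\|=o(1),\qquad\|\partial\mathbf S^\circ\|=O(p^{-1/2}),\qquad\|\partial\widehat{\mathbf S}-\partial\mathbf S^\circ\|=o(p^{-1/2}).$$

The second argument of the inner product defining $H$ therefore has norm $o(1)$. Its derivative is a sum of boundedly many rank-one tensors of norm $o(p^{-1/2})$. Since $\|\mathbf X\|\le C\sqrt p$, we get $|\nabla H|=o(1)$ on (S.8). Everywhere, $|\nabla H|$ is bounded by a fixed polynomial in $|\mathbf X|$. Hence $E|\nabla H|^2\to0$.

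Oddness gives $EH=0$, so the normal Poincaré inequality gives $H\to0$ in probability. On the other hand, $H=\{\rho+o_P(1)\}\widehat F-\{\rho+o_P(1)\}F$, and $F=O_P(1)$. This proves the claim. As $F$ has a continuous limit law, the error of $\operatorname{sign}(\widehat F)$ also tends to $e_y$.

**Step 3: learning the orientation.** The unit tensor
$$\mathbf A(\mathbf X)=\operatorname{sign}(\widehat F)\,\widehat\gamma_1\otimes\cdots\otimes\widehat\gamma_{M-1}\otimes\widehat v$$
does not depend on how the eigenvectors are oriented, so it is observable. For independent subjects, rotational invariance about $\gamma$ gives $v^Tv'\to\rho^2$. Thus
$$\langle\mathbf A(\mathbf X),\mathbf A(\mathbf X')\rangle=\rho^2\operatorname{sign}(\widehat F)\operatorname{sign}(\widehat F')+o_P(1).$$

Draw public standard normal tensors $\mathbf G^1,\dots,\mathbf G^k$, and put $\psi_j(\mathbf X)=\operatorname{sign}\langle\mathbf G^j,\mathbf A(\mathbf X)\rangle$. Release the private average $\widehat b$ of the vectors $\{Y^i\psi_j(\mathbf X^i)\}_{j\le k}$, and classify by the sign of $\sum_j\widehat b_j\psi_j(\mathbf X)$.

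For fixed $k$, $\widehat b_j-b_j\to0$ in probability, where $b_j=E\{Y'\psi_j(\mathbf X')\mid\mathbf G^j\}$. Given $\mathbf X$, the variables $b_j\psi_j(\mathbf X)$ are independent and bounded by one. Their common mean is
$$\frac2\pi E\big\{Y'\arcsin\langle\mathbf A(\mathbf X),\mathbf A(\mathbf X')\rangle\,\big|\,\mathbf X\big\}=\frac2\pi\arcsin(\rho^2)(1-2e_y)\operatorname{sign}(\widehat F)+o_P(1).$$
By Hoeffding's inequality, the classifier differs from $\operatorname{sign}(\widehat F)$ with probability at most $e^{-ck}+o(1)$. Since $k$ is arbitrary, $\limsup\inf_T\overline R\le e_y$. $\square$

## S5. Approximate Differential Privacy

Let $P$ and $Q$ be the laws of $(s_i,T)$ and $(s_i,T')$ in the proof of Lemma S2. Under $(\varepsilon,\delta)$-privacy, the measures $(P-e^\varepsilon Q)_+$ and $(Q-e^\varepsilon P)_+$ each have mass at most $\delta$. Their sum plus $(e^\varepsilon-1)Q$ dominates $|P-Q|$. Hence, for $F=\langle s_i,s_T\rangle$,
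$$|E_PF-E_QF|\le(e^\varepsilon-1)\|F\|_{L^2(Q)}+\sqrt\delta\,\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big).$$

As before, $\|F\|_{L^2(Q)}\le\sqrt{\lambda\mathcal J}$. The scores are quadratic polynomials in normal variables. By hypercontractivity, Jensen's inequality and Hölder's inequality, both $L^2$ norms are at most $C\sqrt n\,d\lambda$. Summing over $i$ gives
$$\mathcal J\le Cn\varepsilon\sqrt{\lambda\mathcal J}+Cn^{3/2}\sqrt\delta\,d\lambda .$$

If $\delta\le n^{-3}$, this implies $\mathcal J\le C\lambda(N+d)$. The extra term $Cd\lambda$ is absorbed by the term $pq$ in (S.4), and by the prior information when $d=1$. The lower bound in Theorem 2 follows as in Section S3.1. $\square$
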